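# Why the Uncanny Valley Is Flat: An Area Law for Sharpness along Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

During an iterative adversarial attack, the relative sharpness of a classifier peaks and then drops almost to zero, a pattern known as the *uncanny valley*. The drop has been traced to high confidence, but an untargeted attack does not ask for confidence. A tie between two wrong classes can have arbitrarily large loss and still be as sharp as the decision boundary. We ask how long an attack can remain on such a tie, and show that ties force it to expand volume, of which it has a limited supply. Consider a randomly started gradient attack on any smooth network with $k$ classes, $d$ inputs, separated class gradients, and logits whose radius of curvature is large compared with the budget. We prove that the area under the curve of normalized sharpness against loss is $O(k\log d)$, however large the loss becomes. This order is optimal. In the matching example, flat adversarial examples exist at distance $O(\log k)$, yet the attack travels $\Omega(k\log d)$ without reaching one. We also bound the sharpness at local maxima of projected attacks, and show that sign attacks obey an area law on Gaussian linear models but not in general.

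## 1 Introduction

Walter et al. (2024) measured the relative sharpness of image classifiers along adversarial attacks. They saw it climb to a ridge near the change of label and then fall into a flat valley, while the loss kept growing. They left a theoretical explanation open. Later, Walter et al. (2026) explained the flatness by confidence: last-layer sharpness is proportional to $1-\|p\|^2$, where $p$ is the vector of predicted probabilities.

This accounts for the ridge, because $1-\|p\|^2\ge1/2$ wherever the predicted label changes. It accounts for the valley only if the attack becomes confident in *one* wrong class, and the objective does not require that. As $p$ tends to $(\frac12,\frac12,0)$ with the third class correct, the loss diverges while $1-\|p\|^2$ tends to $1/2$. With three or more classes, ridges thus run arbitrarily far into the region of high loss. *Why does the attack leave them, and how long can it stay?*

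We answer this by following all random starts of the attack at once. A tie makes the loss strictly convex in some direction, so gradient ascent spreads nearby starts apart. As long as they do not fold over each other, their total expansion is limited by the size of the perturbation ball. This yields an *area law*. With probability $1-\varepsilon$ over a uniform start in the ball,

$$
\int\big(1-\|p\|^2\big)\,d\ell\;\le\;1+3\,\frac{G^2}{\gamma^2}\Big(\frac k2\log(16d)+\log\frac1\varepsilon\Big),
$$

where $\ell$ is the loss, and $G$ and $\gamma$ measure the size and the separation of the class gradients. The right side does not depend on the loss reached. An attack that gains much more loss than this must gain most of it on flat ground.

We contribute the following.

1. We prove the area law for nonlinear networks under a curvature condition, together with a discrete version for every step size. The weights are fixed, and only the start is random.
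2. We show that the order $k\log d$ is attained, even when the worst-case adversarial example is already flat at distance $O(\log k)$.
3. We bound the sharpness at which a projected attack can stop, and give a counterexample and a positive result for sign attacks.

## 2 Related Work

**Flatness and Adversarial Examples.** Relative flatness is due to Petzka et al. (2021). Walter et al. (2024; 2026) derived its closed form for the last layer, documented the valley, and proposed robustness certificates. Opazo (2026) corrected these certificates and noted that the simplified measure depends on the parameterization of the softmax. These analyses concern sharpness at a given point. To our knowledge, no earlier result bounds it along an attack.

**Dynamics of Attacks and of the Softmax.** Bartlett et al. (2021) and Montanari & Wu (2022) prove that a gradient step fools random networks with a scalar output, where ties between wrong classes do not arise. Gowal et al. (2019) show that the random start can decide which wrong class an attack pursues. Varre et al. (2026) show that gradient flow drives the softmax towards low entropy in the training of a value-softmax model. Our bound holds at finite times and for general logits.

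**Volume and Saddle Points.** Gradient descent from a random start avoids strict saddles asymptotically (Lee et al., 2016), but may need exponential time (Du et al., 2017). Fast escape is known with injected noise (Jin et al., 2017) and for particular objectives (Gilboa et al., 2019). Jin et al. bound the volume of trapped points by following pairs of trajectories, as we also do.

The closest idea to ours is that of Maclaurin et al. (2015), who track the entropy of a random initialization through the log-determinants of gradient steps. Applied directly, their formula gives a bound of order $d$. We obtain $k\log d$ by following slices of dimension less than $k$, which we control with a cone condition of the kind used in hyperbolic dynamics (Katok & Hasselblatt, 1995).

## 3 Preliminaries

We consider logits $z(\xi)=\mathbf w\phi(\xi)\in\mathbb R^k$ on inputs $\xi\in\mathbb R^d$, with $k\ge3$ and $p=\operatorname{softmax}(z)$. The clean input is $x$, its label is $k$, and the loss is $\ell=-\log p_k$. Norms are Euclidean or operator norms.

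Let $n=k-1$. We define the margins, the distribution over wrong classes, and the log-odds of an error by

$$
m_j=z_j-z_k\quad(j\le n),\qquad q=\operatorname{softmax}(m),\qquad \psi=\log\sum_{j\le n}e^{m_j}.
$$

Then $\ell=\log(1+e^\psi)$ and $\nabla\ell=(1-p_k)\nabla\psi$.

**Definition 1.** The *gradient attack* draws $\xi_0$ uniformly from the open ball $B(x,\sigma)$ and takes $T$ steps
$$\xi_{t+1}=F(\xi_t):=\xi_t+\eta\nabla\psi(\xi_t).$$
The *continuous attack* follows $\dot\xi=\nabla\psi(\xi)$ from the same start.

This is cross-entropy ascent with the factor $1-p_k$, which vanishes on confident clean inputs, divided out. The continuous attack traces the same curve as the $\ell_2$ attack of Madry et al. (2018) with infinitesimal steps, as long as the projection is inactive.

Let $J(\xi)$ be the $d\times n$ matrix with columns $\nabla m_j(\xi)$. At the clean input, we set

$$
G=\max_j\|\nabla m_j(x)\|,\qquad \gamma=\min_{i\ne j}\|\nabla m_i(x)-\nabla m_j(x)\|,\qquad V=\operatorname{range}J(x).
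$$

We write $r=\dim V\le k-1$, and $P$ for the orthogonal projection onto $V$. We assume $\gamma>0$, since two wrong classes with identical logits stay tied forever.

**Definition 2.** The model is *$\lambda$-curved* on an open set $U$ if $m$ is twice continuously differentiable on $U$ and
$$\|\nabla^2\langle\omega,m\rangle(\xi)\|\le\lambda\|J(x)\omega\|\qquad\text{for all }\xi\in U,\ \omega\in\mathbb R^n.$$

Thus $1/\lambda$ acts as a radius of curvature, in the spirit of the assumption of Fawzi et al. (2016) on decision boundaries. Affine logits have $\lambda=0$.

## 4 Decomposition of Relative Sharpness

The relative sharpness of Walter et al. (2024) at an input $\xi$ is

$$
\kappa(\xi)=\|\mathbf w\|\,\|\phi(\xi)\|^2\,\bar\kappa(\xi),\qquad \bar\kappa=1-\|p\|^2 .
$$

We study the *normalized sharpness* $\bar\kappa$, which depends only on the predictions. Upper bounds on $\bar\kappa$ transfer to $\kappa$ with the factor $\|\mathbf w\|\sup\|\phi\|^2$.

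Substituting $p_j=(1-p_k)q_j$ gives

$$
\bar\kappa=2p_k(1-p_k)+(1-p_k)^2\,\tau,\qquad \tau:=1-\|q\|^2=\sum_{i\ne j}q_iq_j . \tag{1}
$$

The first term is the ridge at the decision boundary. It is a function of the loss alone, and its total area is $\int_0^\infty2e^{-\ell}(1-e^{-\ell})\,d\ell=1$. Whether a valley exists is therefore decided by the *tie term* $\tau$.

Ties also appear in the Hessian with respect to the input. With $v_{ij}=\nabla m_i-\nabla m_j$, we have $\nabla\psi=Jq$ and

$$
\nabla^2\psi=A+\sum_jq_j\nabla^2m_j,\qquad A=\frac12\sum_{i,j}q_iq_j\,v_{ij}v_{ij}^\top\succeq0 . \tag{2}
$$

The matrix $A$ has trace at least $\gamma^2\tau/2$ at the clean input. This links sharpness in parameter space to expansion in input space.

## 5 Bounding Relative Sharpness via Volume Expansion

Throughout this section we assume, for some budget $\delta>0$, that

$$
\text{the model is $\lambda$-curved on }U=B(x,3\delta),\qquad\lambda\delta\le\tfrac1{50},\qquad 0<\sigma\le\delta,\qquad\eta TG\le\delta. \tag{A}
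$$

The logits may still deviate from affine functions by a constant fraction of $G\delta$, which is the scale of the loss itself.

We cut the set of starts into slices parallel to $V$. Ties can stretch a slice by exponentially large factors, so we first have to show that they neither fold it nor tilt it away from $V$.

**Lemma 1.** *Assume (A). Every attack has length at most $1.06\delta$. If two attacks $\xi_t,\zeta_t$ start in $B(x,\sigma)$ with $\xi_0-\zeta_0\in V$, then $\Delta_t=\xi_t-\zeta_t$ satisfies, for all $t\le T$,*
$$\|\Delta_t\|\ge0.98\,\|\Delta_0\|\qquad\text{and}\qquad\|(I-P)\Delta_t\|\le\tfrac14\|\Delta_t\|.$$

The proof, in Appx. A.1, uses summation by parts and needs no upper bound on $A$. This is why the step size can be arbitrary. Next, a slice that stays close to $V$ grows whenever it meets a tie.

**Lemma 2.** *Assume (A). Let $\xi\in U$, and let $L$ be an $r$-dimensional subspace with $\|(I-P)v\|\le\frac14\|v\|$ for all $v\in L$. Then $DF(\xi)$ multiplies $r$-dimensional volumes in $L$ by at least*
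$$(1-\eta\lambda G)^r\big(1+\tfrac25\eta\gamma^2\tau(\xi)\big).$$

We prove this in Appx. A.2. Since the expanded slice must fit into a ball of radius $O(\delta)$, we arrive at our main result.

**Theorem 3.** *Assume (A), and let $\Lambda=r\log\big(\frac{4\delta}{\sigma}\sqrt{d/r}\big)$. The gradient attack satisfies*
$$\mathbb E\prod_{t<T}\Big(1+\tfrac25\,\eta\gamma^2\,\tau(\xi_t)\Big)\le e^{\Lambda}.$$

For the usual start $\sigma=\delta$, we have $\Lambda\le\frac k2\log(16d)$.

**Corollary 4 (Area law).** *Assume (A). Each of the following holds with probability at least $1-\varepsilon$.*

*(a) For every $\theta>0$, the number of iterations $t<T$ with $\tau(\xi_t)\ge\theta$ is at most*
$$\frac{\Lambda+\log(1/\varepsilon)}{\log(1+\frac25\eta\gamma^2\theta)} .$$

*(b) The continuous attack, run up to time $\delta/G$, satisfies*
$$\int\bar\kappa\,d\ell\le1+3\,\frac{G^2}{\gamma^2}\Big(\Lambda+\log\frac1\varepsilon\Big).$$

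Both proofs are in Appx. A.3. The loss increases along the continuous attack. Hence the loss values at which $\bar\kappa\ge\theta$ have total length at most $1/\theta$ times the bound in (b), and all others are spent in the valley.

For an illustration, fix $k$ and let $z=\mathbf w\tanh(W\xi)$, with width $d$, independent $N(0,1/d)$ weights, and $\|x\|=\sqrt d$. Standard Gaussian concentration gives $\|W\|=O(1)$, $\max_{i,j}|\mathbf w_{ij}|=O(\sqrt{\log d/d})$, and $J(x)^\top J(x)\to c(I+\mathbf 1\mathbf 1^\top)$ for some $c>0$. So $\lambda=O(\sqrt{\log d/d})$, and we may take $\sigma=\delta\asymp\sqrt{d/\log d}$. The log-odds then rise by order $\sqrt{d/\log d}$, while the area is $O(\log d)$.

Some restriction on $\lambda\delta$ is needed. The margins $m_{1,2}=\xi_1\pm\xi_2-\xi_2^2$ have $\lambda=2$ at $x=0$, and give $\dot\xi_1=1$ and $\dot\xi_2=\tanh\xi_2-2\xi_2$. From every start, the loss diverges and $\tau\to1/2$.

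## 6 Tightness and Other Attacks

**Many Classes Push the Valley Away.** The factor $k\log d$ is already necessary for the symmetric class geometry known from neural collapse (Papyan et al., 2020).

**Proposition 5.** *Let $d\ge k$, $x=0$ and $z_j(\xi)=a_j+\xi_j$, so that $\lambda=0$ and $G=\gamma=\sqrt2$.*

*(a) If the continuous attack starts with wrong-class probabilities $q_1>q_j$ for all $j\ge2$, then*
$$\int_0^\infty\tau\,dt=\log\frac1{q_1}+\sum_{j=2}^n\log\frac{q_1}{q_1-q_j}\;\ge\;\frac1{q_1}-1 .$$

*Now let $a_1=\dots=a_n=0$ and $a_k=\log(2n)$, so that $p_k(x)=2/3$.*

*(b) Let $d\ge100k^6$ and $\sigma=\delta=\frac{\sqrt2}{10}n\log d$. With probability at least $3/4$, every gradient attack with $\eta TG\le\delta$ has $\tau\ge1/4$ at all iterates. On the same event, the continuous attack up to time $\delta/G$ has $\tau\ge1/4$ throughout and $\int\bar\kappa\,d\ell\ge n\log d/2560$.*

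*(c) For $\rho\ge20\log n$, every maximizer of the loss over the closed ball of radius $\rho$ has $\bar\kappa\le6ne^{-\rho/2}$.*

We defer the proof to Appx. A.4. Part (b) matches Corollary 4 up to a universal constant. Part (c) shows that the valley is nevertheless close: the attack misses it because it divides its effort among all wrong classes.

**Projected Attacks.** An attack that projects onto the ball can be held on a ridge forever. The next result limits this, with no restriction on $\lambda\delta$.

**Proposition 6.** *Let $m$ be twice continuously differentiable, and let $\xi$ be a local maximizer of the loss over the closed ball of radius $\delta$ around $x$. Suppose that $\|J(\xi)\omega\|\ge s\|\omega\|$ for all $\omega$ with $s>0$, and that $\|\nabla m_j(\xi)\|\le G'$ and $\nabla^2m_j(\xi)\succeq-\beta I$ for all $j$. Then*
$$\tau(\xi)\le\frac{2(k-2)}{s^2}\Big(\beta+\frac{G'}\delta\Big).$$
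*In the model of Proposition 5(c), this bound equals $2\sqrt2(k-2)/\delta$, and for every $\delta\le n$ there is a strict local maximizer with $\tau=1-1/n$.*

The proof is in Appx. A.5. In this model, the global maximum becomes flat at a budget of order $\log k$, but sharp local maxima persist up to order $k$. The same two scales mark the ordering transition and the end of metastability in the mean-field Potts model (Ellis & Wang, 1990; Cuff et al., 2012).

**Sign Attacks.** For the update $\xi_{t+1}=\xi_t+\alpha\operatorname{sign}\nabla\ell(\xi_t)$, the area law fails even with affine logits. Take $m_1=2\xi_1+\xi_2-1$ and $m_2=\xi_1+2\xi_2-1$. Both partial derivatives of the loss are always positive, so unprojected steps never change $m_1-m_2$. With projection onto $[-\delta,\delta]^2$, every start ends at the global maximizer $(\delta,\delta)$, where $\tau=1/2$ and $\ell\ge3\delta-1$.

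The two class gradients in this example agree in sign at every coordinate. When they are in random position, an area law returns.

**Proposition 7.** *Let $m(\xi)=a+\frac1d\sum_{i\le d}b_i\xi_i$. Here the $b_i\in\mathbb R^n$ are independent $N(0,K)$ vectors with $K\succeq s^2I$, $s>0$, and $K_{jj}\le G'^2$. The vector $a$ is independent of them and uniform on a fixed translate of the ellipsoid $K^{1/2}B(0,\sigma)$. For fixed $\alpha$ and $T$, the unprojected sign attack from $\xi_0=0$ satisfies*
$$\limsup_{d\to\infty}\ \mathbb E\prod_{t<T}\Big(1+\frac{\alpha s^2}{3G'}\,\tau(\xi_t)\Big)\le\Big(1+\frac{\alpha T}{\sigma}\Big)^{k-1}.$$

The randomness of the clean margins $a$ takes the place of the random start here. We give the proof in Appx. A.6.

## 7 Discussion & Conclusion

The two halves of the uncanny valley have different causes. The rise is forced by the change of label. The fall comes from the instability of ties under gradient ascent, and it can fail when this instability is removed by curvature, by projection, or by the sign operation. Under our assumptions it requires nothing of the data or the training procedure.

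The results also make a prediction that confidence alone does not. With symmetric class geometry, the ridge lasts at least on the order of $1/\max_jq_j$, the effective number of wrong classes at the start. Models that spread their residual probability over many labels should therefore show the valley much later.

**Limitations & Future Work.** Theorem 3 needs twice differentiable logits, and Proposition 7 covers only a linear model without projection. Our theorems therefore do not cover the exact setting of the original image experiments, which use projected sign attacks on ReLU networks. We have run no experiments and have not measured $\lambda$ on trained models. Targeted attacks, including the jailbreaks studied by Walter et al. (2024), minimize the loss and fall outside our argument. Finally, we do not know whether the area remains logarithmic in $d$ when $\lambda\delta$ is a large constant, because slices may then fold.

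## Appendix

## A Proofs of Theoretical Results

We write $|\omega|=\|J(x)\omega\|$. This is a seminorm, and $|q|\le G$ for every probability vector $q$. Under (A), integrating Definition 2 along segments gives, for $\xi,\zeta\in U$,

$$
\|(J(\xi)-J(\zeta))\omega\|\le\lambda\|\xi-\zeta\|\,|\omega|,\qquad\|(J(\xi)-J(x))\omega\|\le0.06\,|\omega| . \tag{3}
$$

Together with (2), this implies that on $U$

$$
\|\nabla\psi\|\le1.06\,G,\qquad\nabla^2\psi\succeq A-\lambda GI . \tag{4}
$$

### A.1 Proof of Lemma 1

By (4) and induction, every step has length at most $1.06\eta G$. So the attack has length at most $1.06\delta$ and stays within $2.06\delta$ of $x$, inside $U$.

*Distances.* Since $U$ is convex and $A\succeq0$, (4) gives $\langle\Delta_{i+1},\Delta_i\rangle\ge(1-\eta\lambda G)\|\Delta_i\|^2$. Hence $\|\Delta_{i+1}\|\ge(1-\eta\lambda G)\|\Delta_i\|$. By Bernoulli's inequality,

$$
(1-\eta\lambda G)^T\ge1-\lambda\delta\ge0.98 . \tag{5}
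$$

Fix $t\le T$ and put $M=\max_{s\le t}\|\Delta_s\|$. Then $M\le\|\Delta_t\|/0.98$, which proves the first inequality.

*Directions.* Define
$$\omega_s=\eta\sum_{i<s}\big(q(\xi_i)-q(\zeta_i)\big),\qquad\Omega=\max_{s\le t}|\omega_s|.$$
Subtracting the two updates gives
$$\Delta_{i+1}-\Delta_i=J(\xi_i)(\omega_{i+1}-\omega_i)+\eta\big(J(\xi_i)-J(\zeta_i)\big)q(\zeta_i).$$
We sum over $i<s$ and apply summation by parts to the first term, using $\omega_0=0$. This yields

$$
\Delta_s=\Delta_0+J(x)\omega_s+R_s, \tag{6}
$$

where

$$
R_s=\big(J(\xi_s)-J(x)\big)\omega_s-\sum_{i<s}\big(J(\xi_{i+1})-J(\xi_i)\big)\omega_{i+1}+\eta\sum_{i<s}\big(J(\xi_i)-J(\zeta_i)\big)q(\zeta_i).
$$

For $s\le t$, (3) bounds these three terms by $0.06\,\Omega$, $1.06\lambda\delta\,\Omega$ and $\eta T\lambda GM$. Therefore
$$\|R_s\|\le0.1\,\Omega+0.02M.$$

Solving (6) for $J(x)\omega_s$ gives $\Omega\le2M+0.1\,\Omega+0.02M$, so $\Omega\le2.25M$. It follows that $\|R_t\|\le0.245M\le\frac14\|\Delta_t\|$. Both $\Delta_0$ and $J(x)\omega_t$ lie in $V$, so $(I-P)\Delta_t=(I-P)R_t$. This proves the second inequality. ∎

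### A.2 Proof of Lemma 2

Let $\Pi$ be the orthogonal projection onto $L$. The map $P:L\to V$ acts between spaces of equal dimension, and its singular values are at least $\sqrt{15}/4>0.968$. The same holds for its adjoint $\Pi:V\to L$. With (3), we get for $i\ne j$

$$
\|\Pi v_{ij}(\xi)\|\ge(0.968-0.06)\,|e_i-e_j|\ge0.9\gamma .
$$

By (2), this gives $\operatorname{Tr}(\Pi A\Pi)\ge\frac25\gamma^2\tau(\xi)$.

An orthogonal projection does not increase volumes. So the volume factor of $DF=I+\eta\nabla^2\psi$ on $L$ is at least the absolute determinant of the symmetric map $\Pi\,DF|_L$. By (4), this map dominates $cI+\eta\Pi A\Pi$ on $L$, where $c=1-\eta\lambda G\in(0,1]$. If $\mu_1,\dots,\mu_r\ge0$ are the eigenvalues of $\Pi A\Pi$ on $L$, the determinant is at least

$$
\prod_i(c+\eta\mu_i)\ge c^r\Big(1+\eta\sum_i\mu_i\Big)\ge c^r\big(1+\tfrac25\eta\gamma^2\tau(\xi)\big).\qquad∎
$$

### A.3 Proofs of Theorem 3 and Corollary 4

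Let $\mathcal E(\xi_0)$ be the product in the theorem, and let $b_j$ be the volume of the unit ball in $\mathbb R^j$. Fix $v\in V^\perp$ with $\|v\|<\sigma$. On the slice $D_v=\{u\in V:\|u+v\|<\sigma\}$, define

$$
\Gamma(u)=P\big(F^T(x+v+u)-x\big)\in V,
$$

where $F^T$ is the $T$-th iterate of $F$. By Lemma 1, the $C^1$ map $\Gamma$ is injective, and its image lies in the ball of radius $2.06\delta$.

Letting $\zeta_0\to\xi_0$ in Lemma 1 shows that each tangent space $L_t=DF^t(\xi_0)V$ has dimension $r$ and satisfies the hypothesis of Lemma 2. We multiply the volume factors of the $T$ steps and of the final projection $P:L_T\to V$. With (5), this gives

$$
|\det D\Gamma(u)|\ge(0.968\cdot0.98)^r\,\mathcal E(x+v+u).
$$

By the change of variables formula,
$$\int_{D_v}\mathcal E(x+v+u)\,du\le b_r(2.2\delta)^r .$$
Integrating over $v$ and dividing by $b_d\sigma^d$ yields

$$
\mathbb E\,\mathcal E\le\frac{b_rb_{d-r}}{b_d}\Big(\frac{2.2\delta}\sigma\Big)^r .
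$$

For $r<d$, the unit ball of $\mathbb R^d$ contains the product of balls of radius $\sqrt{r/d}$ in $V$ and $\sqrt{1-r/d}$ in $V^\perp$. Therefore

$$
\frac{b_rb_{d-r}}{b_d}\le\Big(\frac dr\Big)^{r/2}\Big(1+\frac r{d-r}\Big)^{(d-r)/2}\le\Big(\frac{ed}r\Big)^{r/2}.
$$

For $r=d$ the ratio is $1$, and the final bound holds as well. Since $2.2\sqrt e<4$, the theorem follows.

Markov's inequality gives $\log\mathcal E\le\Lambda+\log(1/\varepsilon)$ with probability at least $1-\varepsilon$. This implies part (a) of the corollary.

For (b), take $\eta=\delta/(GT)$ and let $T\to\infty$. The field $\nabla\psi$ is Lipschitz on the closed ball of radius $2.06\delta$, so the iterates converge uniformly to the continuous attack. By Fatou's lemma,

$$
\mathbb E\exp\Big(\tfrac25\gamma^2\int_0^{\delta/G}\tau\,dt\Big)\le e^\Lambda .
$$

Along the flow, $0\le\dot\ell=(1-p_k)\|\nabla\psi\|^2\le(1.06G)^2$. So (1) gives
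$$\int\bar\kappa\,d\ell\le1+(1.06G)^2\int_0^{\delta/G}\tau\,dt .$$
Markov's inequality and $\frac52\cdot1.06^2<3$ complete the proof. ∎

### A.4 Proof of Proposition 5

In this model, $\nabla\psi=(q_1,\dots,q_n,-1,0,\dots,0)$.

(a) Let $Z=\sum_{j\le n}e^{z_j}$. For $j\le n$ we have $\dot z_j=q_j$, so $\frac d{dt}e^{-z_j}=-1/Z$. Hence $e^{-z_j}-e^{-z_1}$ is a positive constant for $2\le j\le n$. Since $z_1$ stays the largest wrong-class logit and $\sum_{j\le n}z_j$ grows at rate one, $z_1\to\infty$. Consequently $q_1(t)\to1$ and

$$
z_j(\infty)-z_j(0)=-\log\big(1-q_j(0)/q_1(0)\big)\qquad(2\le j\le n).
$$

Because $\frac d{dt}\log Z=\|q\|^2$, we have $\tau=\frac d{dt}\big(\sum_{j=2}^nz_j+\log q_1\big)$. Integration gives the identity, and $-\log(1-u)\ge u$ gives the inequality.

(b) The first $k$ coordinates of $\xi_0$ have expected squared norm at most $k\sigma^2/d$. So with probability at least $3/4$, any two of them differ by at most

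$$
2\sqrt2\,\sigma\sqrt{k/d}\le0.4\,k^{3/2}d^{-1/2}\log d\le d^{-1/5}.
$$

The last step uses $k^{3/2}\le(d/100)^{1/4}$ and $\log d\le7.4\,d^{1/20}$.

Let $D_t$ be the difference between the largest and the smallest wrong-class logit. The update preserves their order. While $D_t\le1$,

$$
D_{t+1}-D_t=\eta(q_{\max}-q_{\min})\le\frac\eta n\big(e^{D_t}-1\big)\le\frac{2\eta}nD_t .
$$

By induction, $D_t\le d^{-1/5}e^{2\eta t/n}\le1$ whenever $\eta t\le\delta/G=\frac n{10}\log d$. For these $t$,
$$\tau\ge1-q_{\max}\ge\frac{n-1}{n-1+e}>\frac14 .$$
The same holds for the continuous attack by letting $\eta\to0$.

Along the continuous attack, $\dot\psi\ge1$ and $\psi(\xi_0)\ge-\log2-d^{-1/5}\ge-1$, so $1-p_k\ge1/4$. By (1), $\bar\kappa\dot\ell\ge(1-p_k)^3\tau\dot\psi\ge4^{-4}$. Integrating up to time $\frac n{10}\log d$ proves the claim.

(c) The gradient never vanishes, so a maximizer satisfies $\xi=\rho\nabla\psi/\sqrt{1+\|q\|^2}$. Writing $H(q)\le\log n$ for the entropy, we obtain

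$$
\psi(\xi)+\log(2n)=H(q)+\langle\nabla\psi,\xi\rangle=H(q)+\rho\sqrt{1+\|q\|^2}.
$$

Comparison with the point $\rho(e_1-e_k)/\sqrt2$ shows that this is at least $\sqrt2\rho$. Hence $\sqrt{1+\|q\|^2}\ge\sqrt2-\frac1{20}$, and $q_{\max}\ge\|q\|^2\ge0.86$.

The leading wrong-class logit thus exceeds every other one by at least $0.72\rho/\sqrt2>\rho/2$. This gives $\tau\le2(1-q_{\max})\le2ne^{-\rho/2}$. Moreover, $p_k\le e^{-\psi}\le2ne^{-\sqrt2\rho}$. By (1), $\bar\kappa\le2p_k+\tau\le6ne^{-\rho/2}$. ∎

### A.5 Proof of Proposition 6

For every probability vector $q$, every $i\ne j$ and every $c\in\mathbb R$,

$$
\|e_i-e_j-cq\|\ge1 . \tag{7}
$$

Indeed, coordinate $j$ is at most $-1$ if $c\ge0$, and coordinate $i$ is at least $1$ if $c\le0$.

Since $\nabla\psi=Jq\ne0$, the point $\xi$ lies on the sphere, and $\nabla\psi=\nu(\xi-x)$ with $0<\nu\le G'/\delta$. Differentiating twice along great circles gives $v^\top\nabla^2\psi\,v\le\nu$ for all unit vectors $v\perp\nabla\psi$. By (2), $v^\top Av\le\nu+\beta$.

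Let $Q$ be the orthogonal projection onto $\operatorname{range}J(\xi)\cap\nabla\psi^\perp$, which has dimension $k-2$. By (7),
$$\|Qv_{ij}\|=\min_c\|J(\xi)(e_i-e_j-cq)\|\ge s .$$
Therefore $\frac12s^2\tau\le\operatorname{Tr}(QAQ)\le(k-2)(\nu+\beta)$, which is the claimed bound.

In the model of Proposition 5(c), $J^\top J=I+\mathbf 1\mathbf 1^\top$, so we can take $s=1$, $G'=\sqrt2$ and $\beta=0$. Consider the point of the sphere in direction $(\frac1n,\dots,\frac1n,-1,0,\dots,0)$. There $q$ is uniform, $\nabla\psi=\nu\xi$ with $\nu=\sqrt{1+1/n}/\delta$, and $\|\nabla^2\psi\|=1/n$. If $\delta\le n$, then $\nu>1/n$, and the second-order sufficient condition for a strict local maximum holds. ∎

### A.6 Proof of Proposition 7

Let $h_d(q)=\frac1d\sum_i|\langle b_i,q\rangle|$. One attack step adds $\frac\alpha d\sum_ib_i\operatorname{sign}\langle b_i,q\rangle$ to the margins, which is $\alpha$ times a subgradient of $h_d$ at $q$. By the law of large numbers on a countable dense set and convexity, almost surely $h_d$ converges pointwise to
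$$h(q)=c\|K^{1/2}q\|,\qquad c=\sqrt{2/\pi}.$$

We use the following fact (Rockafellar, 1970, Theorem 24.5). If finite convex functions $h_d$ converge pointwise to $h$, if $q_d\to q$, and if $h$ is differentiable at $q$, then any subgradients of $h_d$ at $q_d$ converge to $\nabla h(q)$. By induction on $t$, the margins $m(\xi_t)$ converge almost surely to $S^t(a)$, where

$$
S(m)=m+\alpha\nabla h(\operatorname{softmax}(m)).
$$

The product in the statement is bounded, so it suffices to bound its expectation for the limit dynamics.

*The map $S$ is injective.* Suppose that $S(m)=S(m')$, and let $q,q'$ be the two softmax vectors. By convexity of $h$,

$$
\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)=\langle m-m',q-q'\rangle=-\alpha\langle\nabla h(q)-\nabla h(q'),q-q'\rangle\le0 .
$$

Hence $q=q'$, and then $m=m'$.

*The map $S$ expands volume.* We have $DS=I+\alpha\nabla^2h\,C$, where $C=\frac12\sum_{i,j}q_iq_j(e_i-e_j)(e_i-e_j)^\top$. A product of two positive semidefinite matrices has nonnegative eigenvalues, so $\det DS\ge1+\alpha\operatorname{Tr}(\nabla^2h\,C)$. Using (7) and $\|K^{1/2}q\|\le G'$,

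$$
\operatorname{Tr}(\nabla^2h\,C)=\frac c{2\|K^{1/2}q\|}\sum_{i\ne j}q_iq_j\min_{u\in\mathbb R}\|K^{1/2}(e_i-e_j-uq)\|^2\ge\frac{s^2}{3G'}\,\tau .
$$

Finally, $\|K^{-1/2}\nabla h\|=c<1$. So the $T$-th iterate of $S$ maps the ellipsoid of starts injectively into the concentric ellipsoid with parameter $\sigma+\alpha T$. The ratio of their volumes is $(1+\alpha T/\sigma)^{k-1}$, and the change of variables formula gives the result. ∎
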